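# Rerandomization can aggravate $p$-hacking when the $p$-values account for the design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Ding (2025) showed that rerandomization mitigates $p$-hacking in regression adjustment. Their $p$-values treat the experiment as completely randomized, whereas the usual advice is to account for the design, for example by a randomization test over the acceptable assignments. We show that following this advice can reverse their conclusion. If the researcher selects the adjustment coefficient, the asymptotic type I error rate strictly increases as the Mahalanobis threshold is tightened, for every population. If the researcher selects among two or more relevant covariates, rerandomization is worse than complete randomization once the covariates are predictive enough. Under every symmetric convex balance criterion, the worst-case error rate tends to one with the number of covariates. Nevertheless, the minimax error rate over all rerandomization rules at level $\alpha$ is exactly $2\alpha-\alpha^2$, for any number of covariates. A design approaches this value by skipping a stringent rerandomization with probability slightly above $\alpha$.

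## 1 Introduction

A randomized experiment can use baseline covariates twice. In the design stage, rerandomization discards assignments with poor covariate balance (Morgan and Rubin, 2012). In the analysis stage, regression adjustment corrects for the imbalance that remains (Lin, 2013). The second step leaves choices to the researcher, and reporting the most significant of them is a form of $p$-hacking (Simmons et al., 2011). Berk et al. (2013) quantified the cost of such searches in Gaussian linear models.

Zhao and Ding (2024) showed that rerandomization brings differently adjusted estimators closer together. Building on this, Lu and Ding (2025) proved that rerandomization never increases the asymptotic type I error rate of the smallest $p$-value over all covariate subsets. They also bounded that rate uniformly over the outcomes, with a bound that tends to the nominal level as the threshold tends to zero. Their $p$-values come from standard regression output and make no use of the balance criterion. We call these *conventional* $p$-values.

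The literature on analyzing rerandomized experiments offers different $p$-values. Morgan and Rubin (2012) recommended randomization tests that redraw from the acceptable assignments, and Zhao and Ding (2021) studied their covariate-adjusted versions. Li et al. (2018) and Li and Ding (2020) developed large-sample counterparts. We call these *design-aware* $p$-values. Those papers justify them for a prespecified analysis. We ask whether rerandomization still protects against $p$-hacking when every candidate analysis is design-aware, and which rule protects best. To our knowledge, neither question has been studied.

We make two contributions. First, we prove that the comparison with complete randomization can reverse. Rerandomization shrinks the differences between the estimators, but a design-aware analysis shrinks the critical values too. The shape of the imbalance distribution then matters, and truncation changes that shape in the hacker's favor. Second, we solve the minimax design problem. Convex balance criteria, which include the usual ones, give no worst-case protection with many covariates. Rules that occasionally accept a much larger imbalance bring the worst-case error rate arbitrarily close to $2\alpha-\alpha^2$, and no rule goes below that value.

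**Notation:** Write $[K]=\{1,\ldots,K\}$ and $t_+=\max(t,0)$, and let $\|\cdot\|$ be the Euclidean norm. Let $\phi$ and $\bar\Phi$ be the standard Gaussian density and survival function. The level is $\alpha\in(0,1)$, and $z$ solves $2\bar\Phi(z)=\alpha$. Throughout, $\varepsilon\sim\mathcal N(0,1)$ and $G\sim\mathcal N(0,I_K)$ are independent. We use $\mathbb P_\infty$ for probabilities under the limit law as $n\to\infty$, with $K$ and the design rule fixed.

## 2 Design-based framework for hacked design-aware $p$-values

We work in the setting of Lu and Ding (2025). Unit $i\in[n]$ has fixed potential outcomes $Y_i(1),Y_i(0)$ and a centered covariate vector $x_i\in\mathbb R^K$. A completely randomized experiment (CRE) assigns fractions $r_1$ and $r_0$ of the units to treatment and control. The sharp null hypothesis $H_{0\mathrm F}$ says that every effect $Y_i(1)-Y_i(0)$ is zero. The weak null hypothesis $H_{0\mathrm N}$ says that their average is zero.

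Let $R^2$ be the limiting coefficient of determination in the regression of $r_0Y_i(1)+r_1Y_i(0)$ on $(1,x_i)$, which we call the full regression. We assume their regularity condition throughout.

**Condition 1.** The fractions $r_1,r_0$ have positive limits. The finite-population covariance matrix of $(Y_i(1),Y_i(0),x_i)$ converges, its covariate block has a nonsingular limit, and the residual variance of the full regression has a positive limit. The largest squared deviation of each variable from its mean is $o(n)$.

Let $\hat\tau$ and $\hat\tau_x$ be the differences in means of the outcome and the covariates, and let $V=n\operatorname{cov}(\hat\tau_x)$ under the CRE. The standardized imbalance is $\xi_n=n^{1/2}V^{-1/2}\hat\tau_x$, and the Mahalanobis distance is $M=\|\xi_n\|^2$.

A *rule* is an almost everywhere continuous Borel function $w:\mathbb R^K\to[0,1]$ with $\mathbb Ew(G)>0$. The designer draws assignments from the CRE, accepts each with probability $w(\xi_n)$, and stops at the first acceptance. A rule is *radial* if it depends only on $M$. Rerandomization with the Mahalanobis distance (ReM) accepts exactly when $M\le a$. We denote this rule by its threshold $a$, so that $a=\infty$ is the CRE.

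Given a rule, let $\xi$ have density proportional to $w(x)e^{-\|x\|^2/2}$, independently of $\varepsilon$. Put $W=(\varepsilon,\xi)$ and define
$$
H_w(\theta,y)=\mathbb P\bigl(|\theta^\top W|\ge|\theta^\top y|\bigr),\qquad D_w(y)=\min_{\|\theta\|=1}H_w(\theta,y),
$$
for $y\in\mathbb R^{K+1}$ and $\theta\ne0$. Both functions are continuous because $W$ has a density. For an even rule, $D_w$ is twice the halfspace depth of Tukey (1975).

Following Li and Ding (2020), consider the adjusted estimators $\hat\tau(\beta)=\hat\tau-\beta^\top\hat\tau_x$. Lin's estimator with covariate set $\mathcal K\subseteq[K]$ equals $\hat\tau(\hat\beta_{\mathcal K})$ for a fitted coefficient $\hat\beta_{\mathcal K}$ that is zero outside $\mathcal K$. Let $\hat{\mathrm{se}}_{\mathrm L}$ and $T_{\mathrm L}$ be its robust standard error and $t$-statistic when $\mathcal K=[K]$. Then
$$
\frac{\hat\tau(\beta)}{\hat{\mathrm{se}}_{\mathrm L}}=T_{\mathrm L}+\hat v(\beta)^\top\xi_n,\qquad
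\hat v(\beta)=\frac{V^{1/2}(\hat\beta_{[K]}-\beta)}{n^{1/2}\hat{\mathrm{se}}_{\mathrm L}}.
$$
The large-sample design-aware $p$-value compares this statistic with its estimated law under the design:
$$
p(\beta)=H_w\bigl\{(1,\hat v(\beta)),\,(T_{\mathrm L},\xi_n)\bigr\}.\tag{1}
$$
We study two hacked $p$-values:
$$
p^{\mathrm{cov}}=\min_{\mathcal K\subseteq[K]}p(\hat\beta_{\mathcal K}),\qquad
p^{\mathrm{coef}}=\inf_{\beta\in\mathbb R^K}p(\beta).
$$
The first is the covariate search of Lu and Ding (2025). The second permits every linear adjustment, including gain scores and penalized fits.

Let $\mathcal V_{\mathcal K}$ be the orthogonal complement of the columns of the limiting $V^{1/2}$ indexed by $\mathcal K$. Let $\Pi_{\mathcal K}$ be the orthogonal projection onto $\mathcal V_{\mathcal K}$.

**Proposition 1.** *Under $H_{0\mathrm N}$, there are $\lambda\in(0,1]$ and $v\in\mathbb R^K$, depending only on the population, such that under every rule*
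$$
p^{\mathrm{cov}}\xrightarrow{d}\min_{\mathcal K}H_w\{(1,\Pi_{\mathcal K}v),(\lambda\varepsilon,\xi)\},\qquad
p^{\mathrm{coef}}\xrightarrow{d}D_w(\lambda\varepsilon,\xi).
$$
*Under $H_{0\mathrm F}$, we have $\lambda=1$ and $\|v\|^2=R^2/(1-R^2)$, and every $v$ arises from some outcomes with the given covariates. Moreover, under $H_{0\mathrm F}$ the same limits hold for the exact $p$-values of Fisher randomization tests that redraw from the design. The test statistics are the absolute values of Lin's estimators or their robust $t$-statistics for $p^{\mathrm{cov}}$, and $|\hat\tau(\beta)|$ for $p^{\mathrm{coef}}$.*

Define the error rates
$$
e^{\mathrm{cov}}(w)=\mathbb P_\infty(p^{\mathrm{cov}}\le\alpha),\qquad e^{\mathrm{coef}}(w)=\mathbb P_\infty(p^{\mathrm{coef}}\le\alpha),
$$
so that $e^{\mathrm{cov}}\le e^{\mathrm{coef}}$. Let $\bar e(w)$ be the supremum of $e^{\mathrm{cov}}(w)$ over outcomes satisfying $H_{0\mathrm N}$ and Condition 1, with the covariates held fixed. All our lower bounds on $\bar e$ use populations satisfying $H_{0\mathrm F}$, so they also apply to exact randomization tests.

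## 3 Rerandomization can aggravate $p$-hacking

### 3.1 ReM aggravates the selection of coefficients

Under $H_{0\mathrm F}$, the conventional $p$-value is asymptotically (1) with $H_w$ replaced by its version for the CRE. By the Cauchy–Schwarz inequality, its infimum over $\beta$ is $2\bar\Phi\{(T_{\mathrm L}^2+M)^{1/2}\}$. The resulting error rate under ReM is
$$
\mathbb P\bigl(\varepsilon^2+\|G\|^2\ge z^2\,\big|\,\|G\|^2\le a\bigr).\tag{2}
$$
This is the bound in Theorem 3 of Lu and Ding (2025). Their bound therefore covers the selection of coefficients, and it decreases to $\alpha$ as $a\downarrow0$. The design-aware error rate moves in the opposite direction.

**Theorem 1.** *For every $K\ge1$, every $\alpha\in(0,1)$ and every population satisfying $H_{0\mathrm N}$,*
$$
e^{\mathrm{coef}}(a)>e^{\mathrm{coef}}(a')\qquad\text{whenever }0<a<a'\le\infty.
$$
*In particular, under $H_{0\mathrm F}$, every finite threshold gives $e^{\mathrm{coef}}(a)>\mathbb P(\chi^2_{K+1}\ge z^2)$.*

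Theorem 1 holds for every $R^2$ and every covariance structure. Its proof couples the two limiting experiments so that the better balanced one never has the larger hacked $p$-value. The same proof gives the weak inequality for each threshold of rerandomization with tiers of covariates (Morgan and Rubin, 2015). It also does so for rerandomization based on marginal $t$-tests (ReP) with uncorrelated covariates.

### 3.2 ReM can aggravate the selection of covariates

Under a stringent threshold, the search in Theorem 1 uses large coefficients. A researcher who only selects covariates must use the fitted ones. The reversal occurs for that researcher as well. Part of the statement uses the following special case from Lu and Ding (2025).

**Condition 2.** The covariates are uncorrelated, and each explains the same share of the variance in the full regression.

**Theorem 2.** *Assume $H_{0\mathrm F}$ and $K\ge2$.*

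*(i) Fix the covariates and the direction of the coefficient vector in the full regression. Then $L(a)=\lim_{R^2\to1}e^{\mathrm{cov}}(a)$ exists and is nonincreasing in $a\in(0,\infty]$. If at least two coefficients are nonzero, then $L(a)>L(\infty)$ for every finite $a$.*

*(ii) Fix any $R^2\in(0,1)$ and assume Condition 2. If $K$ is large enough, then $e^{\mathrm{cov}}(a)>e^{\mathrm{cov}}(\infty)$ for all sufficiently large finite $a$.*

By Theorem 2(i), with two or more relevant covariates, every ReM design is strictly worse than the CRE once $R^2$ is close enough to one. Theorem 2(ii) shows that no positive upper bound on $R^2$ restores the guarantee in Theorem 1(i) of Lu and Ding (2025). Part (ii) is qualitative, since the difference it exhibits can be very small.

The intuition for part (i) is as follows. Under the CRE, a large imbalance makes many specifications reject at once, so their rejection events overlap. ReM removes these assignments. Each design-aware test then spends its level $\alpha$ elsewhere, where the overlap is smaller.

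**Corollary 1.** *For any covariates and any $a>0$, we have $\bar e(a)\ge1-(1-\alpha)^{K+1}$. If $K\ge2$ and $a<\infty$, then for all sufficiently small $\alpha$,*
$$
\bar e(a)\ \ge\ \alpha+(1-\alpha)(2^K-1)\alpha\ >\ 1-(1-\alpha)^{2^K}\ \ge\ \bar e(\infty).
$$

Thus the $2^K$ analyses of one rerandomized experiment can be more prone to a false discovery than $2^K$ independent experiments. This cannot happen under the CRE.

### 3.3 Guidance on the threshold for design-aware analysis

For a fixed population, a small enough threshold still limits the selection of covariates. The next result shows how small it must be.

**Proposition 2.** *Assume $H_{0\mathrm F}$ and $R^2>0$. Every rule has $e^{\mathrm{cov}}(w)>\alpha$. Under ReM, put $\delta=\{aR^2/(1-R^2)\}^{1/2}$ and suppose that $\delta\le z$. Then*
$$
e^{\mathrm{cov}}(a)\le2\bar\Phi(z-\delta).
$$
*If Condition 2 also holds, then with $B=a^{-1/2}\xi$,*
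$$
e^{\mathrm{cov}}(a)\ge2\bar\Phi\bigl\{z-\delta K^{1/2}\,\mathbb E(B_1-t)_+\bigr\},\qquad
t=\frac{\phi(z)}{\bar\Phi(z)}\cdot\frac{\delta}{2K^{1/2}(K+2)}.
$$

No positive threshold removes the inflation, and under Condition 2 the inflation is of exact order $\delta$ when $a$ and $\delta$ are small. The designer should therefore take $a$ small relative to $(1-R^2)/R^2$. This requirement becomes stricter as $R^2$ grows, whereas the threshold in Theorem 2 of Lu and Ding (2025) becomes more lenient.

## 4 Extension to general rerandomization rules

### 4.1 Convex balance criteria fail in the worst case

ReM, ReP, tiers of covariates and criteria based on positive semidefinite quadratic forms all accept, asymptotically, when $\xi_n$ lies in a symmetric convex set. Changing that set does not solve the problem.

**Theorem 3.** *There are constants $c,C>0$, depending only on $\alpha$, such that for any covariates and every even log-concave rule $w$,*
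$$
\bar e(w)\ge1-Ce^{-c\sqrt K}.
$$
*The researcher needs to try only $\lfloor\sqrt K\rfloor+1$ nested covariate sets.*

Indicators of symmetric convex sets are even and log-concave. The bound is therefore uniform over the shape and the size of the acceptance region.

### 4.2 The minimax type I error rate

We consider two rules outside that class. Both still favor balanced assignments. Write $p_a=\mathbb P(\chi^2_K\le a)$.

The *leaky rule* accepts when $M\le a$, and otherwise accepts with probability $\eta p_a/(1-\eta+\eta p_a)$. Asymptotically, it runs the CRE with probability $\eta$ and ReM with probability $1-\eta$. The *harmonic rule* accepts with probability $\min\{1,(a/M)^{K/2}\}$. Each accepts at least as often as ReM with threshold $a$. In both cases, the $p$-values refer to the whole mixed design.

**Theorem 4.** *For every $K\ge1$, any covariates and every $\alpha\in(0,1)$,*
$$
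\inf_w\bar e(w)=2\alpha-\alpha^2.
$$
*More precisely, every rule has $\bar e(w)\ge2\alpha-\alpha^2$, and the following bounds hold for every population satisfying $H_{0\mathrm N}$.*

*(i) The leaky rule with $\eta=\alpha+\alpha^{1/2}a^{1/4}<1$ has*
$$
e^{\mathrm{coef}}(w)\le2\alpha-\alpha^2+2\alpha^{1/2}a^{1/4}+a^{1/2}.
$$

*(ii) The harmonic rule with $a<1$ has, simultaneously for all $\alpha$,*
$$
e^{\mathrm{coef}}(w)\le2\alpha-\alpha^2+\frac{2\log K+6}{\log(1/a)}.
$$

The value $2\alpha-\alpha^2$ is the error rate of two independent tests. In the limit, these rules reduce a search over all linear adjustments to two attempts, and the bound in (i) does not involve $K$. By (ii), twice the hacked $p$-value is valid up to a remainder that vanishes as $a\to0$.

The rare large imbalances keep the critical values of poorly adjusted estimators high. On the well balanced assignments, the researcher then gains almost nothing over the fully adjusted test. The price is that the rare assignments, with probability about $\alpha$, are conceded. Among radial rules, this mechanism is necessary.

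**Theorem 5.** *Let $K\ge2$, and let $w_j$ be radial rules with $\bar e(w_j)\to2\alpha-\alpha^2$. Let $M_j(u)$ be the $u$th quantile of $\|\xi\|^2$ under $w_j$. Then, for every $0<d<\min(\alpha,1-\alpha)$,*
$$
M_j(1-\alpha+d)\big/M_j(1-\alpha-d)\to\infty.
$$

A nearly minimax radial rule must therefore make about a fraction $\alpha$ of its assignments far less balanced than the rest.

## 5 Numerical illustration

The numbers below are analytic bounds under $H_{0\mathrm F}$ at $\alpha=0.05$. Section B.5 gives the calculations.

We first revisit the running example of Lu and Ding (2025), with $K=5$ and acceptance probability $0.01$, so that $a\approx0.5543$. The conventional column of Table 1 comes from their Theorems 2 and 3 and from (2).

**Table 1.** Asymptotic type I error rates under ReM with $K=5$ and $p_a=0.01$.

| Search and population | Conventional | Design-aware |
|---|---|---|
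| Covariates; Condition 2 and $R^2=0.8$ | $0.05$ | more than $0.10$ |
| Covariates; worst case | at most about $0.063$ | at least $0.264$ |
| Coefficients; any population | about $0.063$ | more than $0.698$ |

In the first row, a design that removes the inflation for conventional $p$-values leaves more than twice the nominal error rate for exact randomization tests.

Next take two covariates with correlation $1/2$. Every ReM design with $p_a\le0.1$ has $\bar e(a)\ge0.1925$, whereas the CRE has $\bar e(\infty)\le0.1855$. The worst-case reversal in Corollary 1 thus occurs at the usual level.

The minimax value is $0.0975$. Our bounds approach it slowly: with $a=10^{-4}$, Theorem 4(i) gives $0.153$ for every $K$. Plain rejection sampling reaches such thresholds only for small $K$.

## 6 Discussion

The uniform protection found by Lu and Ding (2025) needs both the closeness of the estimators and the conservativeness of conventional tests that omit balanced covariates. A design-aware analysis removes the second ingredient. The two kinds of $p$-values agree asymptotically for the fully adjusted estimator. When the adjustment was not prespecified, a reader of a rerandomized experiment therefore has good reason to ask for the fully adjusted or the conventional $p$-value.

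Our results let $n\to\infty$ with the rule and $K$ fixed, and our worst cases for covariate selection have $R^2$ close to one. For a fixed $R^2$ and a small enough threshold, Proposition 2 shows that ReM remains helpful. Theorem 4 concerns rules based on $\hat\tau_x$ with positive limiting acceptance probability. It does not cover designs with exact balance, under which all the adjusted estimators coincide. We have not determined the best rule at a given acceptance probability.

---

# SUPPLEMENTARY MATERIAL

Section A derives the limits of the hacked $p$-values. Section B proves the results for ReM, and Section C proves those for general rules.

We repeatedly use the one-dimensional inequality of Anderson (1955). If $X$ is symmetric and unimodal, or is zero, then $\mathbb P(|X+h|\ge q)$ is nondecreasing in $|h|$. The increase is strict if $X$ is a nondegenerate Gaussian and $q>0$. In particular, adding an independent variable to $X$ cannot lower $\mathbb P(|X|\ge q)$.

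For a radial rule, we write $\xi=\rho U$, where $U$ is uniform on the unit sphere and independent of $\rho=\|\xi\|$. We let $c_w>0$ solve $\mathbb P(|\xi_1|\ge c_w)=\alpha$, where $\xi_1$ is the first coordinate of $\xi$.

## A Limits of hacked design-aware $p$-values

### A.1 Proof of Proposition 1

We use the following facts under the CRE and Condition 1 (Li and Ding, 2017, 2020; see also Lu and Ding, 2025, Section A).

- Under $H_{0\mathrm N}$, the vector $n^{1/2}(\hat\tau,\hat\tau_x)$ has a centered Gaussian limit with covariance blocks $V_{\tau\tau}$, $V_{x\tau}$ and $V$.
- The coefficient $\hat\beta_{\mathcal K}$ converges in probability to $\beta_{\mathcal K}$, which is $V_{\mathcal{KK}}^{-1}V_{\mathcal K\tau}$ padded with zeros.
- Each squared robust standard error, multiplied by $n$, converges in probability to a positive constant. For $\mathcal K=[K]$, this constant $\tilde\sigma^2$ is at least $\sigma^2=(1-R^2)V_{\tau\tau}>0$, with equality under $H_{0\mathrm F}$.

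Put $\lambda=\sigma/\tilde\sigma$ and $v=V^{1/2}\beta_{[K]}/\tilde\sigma$. Under the CRE, $(T_{\mathrm L},\xi_n)\xrightarrow{d}(\lambda\varepsilon,G)$. By the normal equations, $V^{1/2}\beta_{\mathcal K}$ is the projection of $V^{1/2}\beta_{[K]}$ onto $\mathcal V_{\mathcal K}^\perp$. Hence $\hat v(\hat\beta_{\mathcal K})\to\Pi_{\mathcal K}v$ in probability.

The design has likelihood ratio $w(\xi_n)/\mathbb Ew(\xi_n)$ with respect to the CRE. Since $w$ is bounded and almost everywhere continuous, the probability limits persist under the design, and $(T_{\mathrm L},\xi_n)\xrightarrow{d}(\lambda\varepsilon,\xi)$. As $\beta$ varies, $\hat v(\beta)$ covers $\mathbb R^K$, so $p^{\mathrm{coef}}=D_w(T_{\mathrm L},\xi_n)$. The continuous mapping theorem gives both limits.

Under $H_{0\mathrm F}$, we have $\|v\|^2=R^2V_{\tau\tau}/\sigma^2=R^2/(1-R^2)$. Adding $\gamma^\top x_i$ to both potential outcomes preserves $H_{0\mathrm F}$, Condition 1 and $\sigma$, and adds $\gamma$ to $\beta_{[K]}$. Every $v$ is therefore attained.

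Finally, under $H_{0\mathrm F}$, a randomization $p$-value is the survival function of the statistic under the design, evaluated at the observed value. Each subset statistic, suitably scaled, converges jointly with the others to a positive multiple of $|\varepsilon+(\Pi_{\mathcal K}v)^\top\xi|$. Pólya's theorem gives the claim for $p^{\mathrm{cov}}$.

For $p^{\mathrm{coef}}$, put $W_n=(n^{1/2}\hat\tau(\beta_{[K]})/\sigma,\xi_n)$, so that $W_n\xrightarrow{d}W$. The statistics $n^{1/2}\hat\tau(\beta)/\sigma$ are the forms $(1,u)^\top W_n$ with nonrandom $u\in\mathbb R^K$. Pólya's theorem along convergent sequences of unit vectors gives
$$
\sup_{\|\theta\|=1,\ q\ge0}\bigl|\mathbb P(|\theta^\top W_n|\ge q)-\mathbb P(|\theta^\top W|\ge q)\bigr|\to0.
$$
The infimum of the randomization $p$-values is thus $D_w(W_n)+o(1)$. ∎

The limit law of $p^{\mathrm{cov}}$ has no atom at $\alpha$, being that of a minimum of finitely many continuous variables. For radial nonincreasing rules, $\{D_w=\alpha\}$ meets each ray from the origin at most once, so the same holds for $p^{\mathrm{coef}}$. The error rates in our theorems are therefore limits of finite-sample error rates.

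### A.2 Highly predictive covariates

For a finite set $\mathcal U$ of nonzero vectors in $\mathbb R^K$, define
$$
\Gamma_w(\mathcal U)=\mathbb P\Bigl[\min_{u\in\mathcal U}H_w\{(0,u),W\}\le\alpha\Bigr].
$$
This quantity depends only on the lines spanned by the elements of $\mathcal U$.

**Lemma S.1.** *Let $w$ be any rule.*

*(i) Under $H_{0\mathrm F}$, let $v=sb$ with $b\ne0$ fixed and $s\to\infty$. Then $e^{\mathrm{cov}}(w)\to\alpha+(1-\alpha)\Gamma_w(\mathcal U_b)$, where $\mathcal U_b$ consists of the nonzero vectors $\Pi_{\mathcal K}b$.*

*(ii) Let $[K]=\mathcal K_0\supsetneq\cdots\supsetneq\mathcal K_m$, and let $f_j$ be a nonzero vector in $\mathcal F_j=\mathcal V_{\mathcal K_j}\cap\mathcal V_{\mathcal K_{j-1}}^\perp$. Then*
$$
\bar e(w)\ge\alpha+(1-\alpha)\Gamma_w(\{f_1,\ldots,f_m\}),
$$
*even if the search is limited to $\mathcal K_0,\ldots,\mathcal K_m$.*

*Proof.* For each $\theta\neq0$, the variable $H_w(\theta,W)$ is uniform on $(0,1)$. By continuity of $H_w$, the probability that at least one of finitely many tests rejects is a continuous function of their directions $\theta/\|\theta\|$.

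In (i), the direction of $(1,s\Pi_{\mathcal K}b)$ tends to that of $(0,\Pi_{\mathcal K}b)$ unless $\Pi_{\mathcal K}b=0$. In the latter case, which includes $\mathcal K=[K]$, the test rejects when $|\varepsilon|\ge z$. This event has probability $\alpha$ and is independent of $\xi$.

In (ii), take $v=\sum_js^jf_j$ under $H_{0\mathrm F}$. Then $\Pi_{\mathcal K_j}v=\sum_{i\le j}s^if_i$, so $s^{-j}(1,\Pi_{\mathcal K_j}v)\to(0,f_j)$ for $j\geq1$. The same argument applies. ∎

## B Proofs of the results for ReM

### B.1 Coupling two thresholds

Fix $0<a<a'\le\infty$. Let $F$ and $f$ be the distribution function and density of $\|G\|$. Define
$$
g(r)=F^{-1}\{(p_a/p_{a'})F(r)\},\qquad\Psi(x)=g(\|x\|)\,x/\|x\|.
$$
If $\xi$ has the limit law for threshold $a'$, then $\Psi(\xi)$ has the limit law for threshold $a$. The next lemma says that the two radii are ordered in the convex transform order of van Zwet (1964).

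**Lemma S.2.** *The function $g$ is strictly increasing and strictly concave, with $g(0)=0$.*

*Proof.* Repeated integration by parts gives
$$
A(r):=\frac{F(r)}{f(r)}=\sum_{j\ge0}\frac{r^{2j+1}}{K(K+2)\cdots(K+2j)}.
$$
Hence $A'$ is strictly increasing. Differentiating $\log F(g(r))=\log F(r)+\text{constant}$ gives $g'(r)=A(g(r))/A(r)>0$. Differentiating again gives
$$
\frac{g''(r)}{g'(r)}=\frac{A'(g(r))-A'(r)}{A(r)}.
$$
This is negative because $g(r)<r$. ∎

### B.2 Proof of Theorem 1

**Step 1.** We show that
$$
D_a(t,\Psi(x))\le D_{a'}(t,x)\qquad\text{for }t\in\mathbb R,\ 0<\|x\|^2<a'.\tag{B.1}
$$
Let $\rho$ be the radius under threshold $a'$, and let $(\theta_0,\theta_1)$ attain the minimum that defines $D_{a'}(t,x)$. Put $r=\|x\|$, $k=\|\theta_1\|$, $X=\theta_0\varepsilon$ and $y=|\theta_0t|$. By spherical symmetry and $|\theta_0t+\theta_1^\top x|\le y+kr$,
$$
D_{a'}(t,x)\ge\mathbb P(|X+k\rho U_1|\ge y+kr).
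$$
Set $s=k/g'(r)$ and $m=sg(r)-kr$. By Lemma S.2, we have $m\ge0$ and $sg(\rho)\le m+k\rho$.

Under threshold $a$, use the direction $(\theta_0,\pm sx/r)$. Choose the sign so that its inner product with $(t,\Psi(x))$ has absolute value $y+sg(r)=y+kr+m$. Then
$$
\begin{aligned}
D_a(t,\Psi(x))
&\le\mathbb P\{|X+sg(\rho)U_1|\ge y+kr+m\}\\
&\le\mathbb P\{|X+(m+k\rho)U_1|\ge y+kr+m\}\\
&\le\mathbb P\{|X+k\rho U_1|\ge y+kr\}.
\end{aligned}
$$
The second line is Anderson's inequality given $(\rho,U_1)$, and the third uses $|U_1|\le1$. This proves (B.1), and hence $e^{\mathrm{coef}}(a)\ge e^{\mathrm{coef}}(a')$.

If $\theta_0\ne0$ and $k>0$, then $sg(\rho)<m+k\rho$ almost surely, and the second inequality is strict.

**Step 2.** We show that the error rates differ. Let $u$ be the first coordinate vector, and choose $\kappa>0$ with $\kappa z<c_{a'}$. Along the ray $t\mapsto(t,\kappa tu)$, the function $D_{a'}$ equals one at $t=0$ and is at most $\alpha$ at $t=z$. Let $t_0\in(0,z]$ be the first value at which it equals $\alpha$, and put $r=\kappa t_0$.

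At this point, every direction with $\theta_0=0$ has $p$-value at least $\mathbb P(|\xi_1|\ge r)>\alpha$, so it is not a minimizer. The direction $(1,0)$ is not a minimizer either, because
$$
H_{a'}\{(1,su),(t_0,ru)\}=2\,\mathbb E\bar\Phi(t_0+sr-s\xi_1)
$$
has derivative $-2\phi(t_0)r<0$ at $s=0$. Thus (B.1) is strict at $(t_0,ru)$.

By continuity, there is an open set near this point on which $D_a(t,\Psi(x))<\alpha<D_{a'}(t,x)$. Since $r^2<c_{a'}^2<a'$ and $\lambda>0$, that set has positive probability under the law of $(\lambda\varepsilon,\xi)$. The inequality between the error rates is therefore strict.

Finally, $D_\infty(y)=2\bar\Phi(\|y\|)$, which gives the last assertion. ∎

For a rule that bounds the norms of several orthogonal blocks of $\xi$, apply Step 1 to one block at a time. The variable $X$ is then a linear form in $\varepsilon$ and the other blocks, and $y$ is the absolute observed value of that form. Since $X$ is symmetric and log-concave, Anderson's inequality still applies. This proves the extension stated after Theorem 1.

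### B.3 Proofs of Theorem 2 and Corollary 1

Let $K\ge2$ and $S(t)=\mathbb P(|U_1|\ge t)$. The function $S$ decreases strictly from one to zero on $[0,1]$ and vanishes afterwards. Let $\mathcal U$ be a symmetric set of $2N$ distinct unit vectors. The next lemma is a spherical analogue of the monotone density factor for Gaussian maxima in Chernozhukov et al. (2015), and it uses the same conditioning argument.

**Lemma S.3.** *There is a continuous concave function $\psi$ on $[0,1]$, with $\psi(0)=0$, $\psi(1)=1$ and $\psi'(0)=N$, such that every radial rule satisfies*
$$
\Gamma_w(\mathcal U)=\mathbb E\psi(Q),\qquad\text{where }Q=S(c_w/\rho)\text{ and }\mathbb EQ=\alpha.
$$

*Proof.* Fix $u\in\mathcal U$. Given $u^\top U=t\in(0,1)$, write $U=tu+(1-t^2)^{1/2}\zeta$, with $\zeta$ uniform on the unit sphere of $u^\perp$. The vector $u$ maximizes the inner product with $U$ over $\mathcal U$ exactly when
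$$
u'^\top\zeta\le(1-u'^\top u)\,t\,(1-t^2)^{-1/2}\qquad\text{for all }u'\in\mathcal U.
$$
The probability $m_u(t)$ of this event is nondecreasing in $t$ and equals one near $t=1$. Put $m=\frac12\sum_um_u$. Ties have probability zero, so for $t\ge0$,
$$
\mathbb P\Bigl(\max_{u\in\mathcal U}u^\top U\ge t\Bigr)=\psi(S(t)),\qquad\psi(y)=\int_0^ym(S^{-1}(s))\,ds.
$$
The integrand is nonincreasing and equals $N$ near zero. Taking $t=0$ gives $\psi(1)=1$. Conditioning on $\rho$ completes the proof. ∎

The next proof uses the single-crossing argument of Karlin and Novikoff (1963).

**Lemma S.4.** *The function $a\mapsto\Gamma_a(\mathcal U)$ is nonincreasing. If $N\ge2$, then $\Gamma_a(\mathcal U)>\Gamma_\infty(\mathcal U)$ for every finite $a$.*

*Proof.* Take $a<a'$ and let $\rho$ be the radius under $a'$. Put $Q=S\{c_a/g(\rho)\}$ and $Q'=S(c_{a'}/\rho)$. Both are nondecreasing in $\rho$ and have mean $\alpha$.

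By Lemma S.2, $g(r)/r$ is strictly decreasing. It equals $c_a/c_{a'}$ at some $r_0\in(0,\sqrt{a'})$. Otherwise one of $Q,Q'$ would dominate the other, strictly wherever the smaller is positive, and their means would differ. With $y_0=S(c_{a'}/r_0)<1$, we obtain
$$
Q'\le Q\le y_0\quad\text{if }\rho\le r_0,\qquad y_0\le Q\le Q'\quad\text{if }\rho\ge r_0.
$$
Let $\ell$ be the right derivative of $\psi$ at $y_0$, and put $\tilde\psi(y)=\psi(y)-\ell y$. This concave function is maximized at $y_0$, so $\tilde\psi(Q)\ge\tilde\psi(Q')$ for every $\rho$. Taking expectations proves monotonicity.

Now let $a'=\infty$ and $N\ge2$, so that $\psi$ is not linear. By continuity, it suffices to find one $\rho>0$ with $\tilde\psi(Q)>\tilde\psi(Q')$.

Suppose first that $\tilde\psi$ is not constant on $[y_0,1]$. Then $\tilde\psi(y)>\tilde\psi(1)$ for $y_0\le y<1$. As $\rho\to\infty$, we have $Q'\to1$ and $Q\to S(c_a/\sqrt a)<1$. Any sufficiently large $\rho$ works.

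Otherwise, $y_0>0$ and $\tilde\psi(y)>\tilde\psi(0)$ for $0<y\le y_0$. Since $y_0>0$, we have $r_0>c_\infty=z$. At $\rho=z$, it follows that $Q'=0<Q\le y_0$. ∎

*Proof of Theorem 2(i).* By Lemma S.1(i), $L(a)=\alpha+(1-\alpha)\Gamma_a(\mathcal U_b)$ with $b=v/\|v\|$. The space $\mathcal V_{[K]\setminus\{k\}}$ is spanned by the $k$th column of $V^{-1/2}$. The inner product of that column with $v$ is the $k$th entry of $\beta_{[K]}/\sigma$. Two nonzero coefficients therefore give two nonparallel vectors in $\mathcal U_b$. Lemma S.4 gives both claims. ∎

*Proof of Theorem 2(ii).* Put $\omega=\|v\|$, $v_{\mathcal K}=\Pi_{\mathcal K}v$ and $s_{\mathcal K}=(1+\|v_{\mathcal K}\|^2)^{1/2}$. Under Condition 2, every entry of $v$ has absolute value $\omega K^{-1/2}$, and $\Pi_{\mathcal K}$ sets the entries in $\mathcal K$ to zero.

Fix $K$ and let $a\to\infty$, so that $q=1-p_a\to0$. For $\mathcal K\ne[K]$, write the critical value of $|\varepsilon+v_{\mathcal K}^\top\xi|$ as $t_{\mathcal K}s_{\mathcal K}$. Then
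$$
\alpha(1-q)=2\bar\Phi(t_{\mathcal K})-q\,\mathbb P\bigl(|\varepsilon+v_{\mathcal K}^\top G|\ge t_{\mathcal K}s_{\mathcal K}\,\big|\,\|G\|^2>a\bigr).
$$
Hence $t_{\mathcal K}\to z$. The conditional probability tends to one because $v_{\mathcal K}\ne0$, and so $z-t_{\mathcal K}\sim(1-\alpha)q/\{2\phi(z)\}$. Set $\gamma=(1-\alpha)/\{8z\phi(z)\}$ and $\kappa=1-\gamma q$. For large $a$, we have $z-t_{\mathcal K}\ge2z(1-\kappa)$.

Let $\mathcal C$ be the symmetric convex set of points $(y,x)$ at which no test rejects under the CRE. If no test rejects at $(y,x)$ under ReM, then $|y|<z$ and
$$
\pm v_{\mathcal K}^\top x<t_{\mathcal K}s_{\mathcal K}\mp y\le\kappa(zs_{\mathcal K}\mp y)\qquad(\mathcal K\ne[K]).
$$
Thus $(y,x/\kappa)\in\mathcal C$. Differentiating the density of $G/\kappa$ at $\kappa=1$ gives
$$
\frac{1-e^{\mathrm{cov}}(a)}{1-e^{\mathrm{cov}}(\infty)}
\le\frac{\mathbb P\{(\varepsilon,G/\kappa)\in\mathcal C\}}{(1-q)\,\mathbb P\{(\varepsilon,G)\in\mathcal C\}}
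=1+q-\gamma q(K-J)+o(q),
$$
where $J=\mathbb E\{\|G\|^2\mid(\varepsilon,G)\in\mathcal C\}$.

On $\mathcal C$, we have $|v_{\mathcal K}^\top x|\le z\{1+(1+\omega^2)^{1/2}\}$ for every $\mathcal K$. Applying this separately to the positive and the negative terms $v_kx_k$ gives $\|x\|_1\le C\sqrt K$, with $C$ depending only on $\alpha$ and $R^2$.

The Gaussian correlation inequality (Royen, 2014) says that symmetric convex sets are nonnegatively correlated under a centered Gaussian law. Conditioning on $\mathcal C$ therefore cannot increase $\mathbb E\|G\|_\infty\le(2\log2K)^{1/2}$. Since $\|x\|^2\le\|x\|_1\|x\|_\infty$, we obtain $J\le C(2K\log2K)^{1/2}$. For large $K$, it follows that $\gamma(K-J)>1$, and the displayed ratio is below one for all large $a$. ∎

*Proof of Corollary 1.* Apply Lemma S.1(ii) to a maximal chain. The vectors $f_1,\ldots,f_K$ are orthogonal, so Lemma S.4 gives $\Gamma_a\ge\Gamma_\infty=1-(1-\alpha)^K$. For $K=1$, we have $\Gamma_a=\alpha$ directly. This proves the first claim.

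For two distinct covariate sets, label them so that $\mathcal V_{\mathcal K}\not\subseteq\mathcal V_{\mathcal K'}$. Then $\{b:\Pi_{\mathcal K}b\in\mathcal V_{\mathcal K'}\}$ is a proper subspace. For $b$ outside these finitely many subspaces, $\mathcal U_b$ determines $2^K-1$ distinct lines.

As $\alpha\to0$, we have $c_a\to\sqrt a$. The events $|u^\top\xi|\ge c_a$, for unit vectors $u$ along these lines, are therefore eventually disjoint. Then $\Gamma_a(\mathcal U_b)=(2^K-1)\alpha$, and Lemma S.1(i) gives the lower bound.

The middle inequality is Bernoulli's. Under the CRE, the $2^K$ limiting statistics are centered and jointly Gaussian, and each test has size at most $\alpha$. By Šidák (1967), all of them accept with probability at least $(1-\alpha)^{2^K}$. ∎

### B.4 Proof of Proposition 2

The tests for $\mathcal K=[K]$ and $\mathcal K=\emptyset$ each reject with probability $\alpha$. Given $\xi$, they accept on intervals of $\varepsilon$ centered at $0$ and $-v^\top\xi$. These centers differ almost surely, so the union of the rejection events has probability greater than $\alpha$.

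By Anderson's inequality, every critical value of $|\varepsilon+(\Pi_{\mathcal K}v)^\top\xi|$ is at least $z$. Under ReM, $|(\Pi_{\mathcal K}v)^\top\xi|\le\delta$. A rejection thus requires $|\varepsilon|\ge z-\delta$, which proves the upper bound.

For the lower bound, sign symmetry lets us take all entries of $v$ positive. Omitting the covariates in a set $O$ gives the statistic $\varepsilon+\delta K^{-1/2}\sum_{k\in O}B_k$. It is distributed as $\varepsilon+sB_1$, where $s^2=\delta^2|O|/K$.

Under the uniform law on the unit ball, $\mathbb EB_1^{2j}=(2j-1)!!/\prod_{i=1}^j(K+2i)$. The radially decreasing Gaussian weight can only lower these moments. Therefore $\mathbb Ee^{uB_1}\le\exp[u^2/\{2(K+2)\}]$ for all real $u$.

Put $h=\phi(z)/\bar\Phi(z)$. Log-concavity gives $\bar\Phi(z+y)\le\bar\Phi(z)e^{-hy}$ for all real $y$. Hence, for $d\ge0$,
$$
\mathbb P(|\varepsilon+sB_1|\ge z+d)\le\alpha\exp\Bigl\{-hd+\frac{h^2s^2}{2(K+2)}\Bigr\}.
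$$
The critical value is thus at most $z+hs^2/\{2(K+2)\}=z+\delta K^{-1/2}|O|\,t$.

Define $\Lambda(B)=\delta K^{-1/2}\sum_k(B_k-t)_+$, which lies in $[0,\delta]\subseteq[0,z]$. Choosing $O=\{k:B_k>t\}$ gives a rejection when $\varepsilon\ge z-\Lambda(B)$. Choosing $O=\{k:B_k<-t\}$ gives one when $-\varepsilon\ge z-\Lambda(-B)$. These events are almost surely disjoint, so $e^{\mathrm{cov}}(a)\ge2\,\mathbb E\bar\Phi\{z-\Lambda(B)\}$. Since $\bar\Phi$ is convex on $[0,\infty)$, Jensen's inequality completes the proof. ∎

### B.5 Calculations for Section 5

Take $K=5$ and $R^2=0.8$ under Condition 2. The threshold in Theorem 2 of Lu and Ding (2025) is $0.16z^2/(\sqrt{0.2}+0.6)^2>0.56>a$, so the conventional error rate is $0.05$.

In Proposition 2, we have $1.489<\delta<1.490$ and $t<0.112$. Under the uniform law on the ball, $B_1$ has density $\frac{15}{16}(1-u^2)^2$, which gives
$$
\mathbb E_{\mathrm{unif}}(B_1-t)_+=\frac5{32}-\frac t2+\frac{15}{16}\Bigl(\frac{t^2}2-\frac{t^4}6+\frac{t^6}{30}\Bigr)>0.106.
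$$
By convexity of the exponential, the density of $B$ relative to the uniform law is at least
$$
\bigl\{\mathbb E_{\mathrm{unif}}e^{a(1-\|B\|^2)/2}\bigr\}^{-1}\ge\bigl\{1+\tfrac27(e^{a/2}-1)\bigr\}^{-1}>0.916.
$$
Hence $\delta\sqrt5\,\mathbb E(B_1-t)_+>0.323$, and $e^{\mathrm{cov}}(a)>2\bar\Phi(1.637)>0.10$. The other design-aware entries follow from $1-0.95^6>0.264$ and $\mathbb P(\chi^2_6\ge z^2)>0.698$.

For two covariates with correlation $1/2$, the lines $\mathcal V_{\{1\}}$ and $\mathcal V_{\{2\}}$ meet at $60^\circ$. Choose $b$ at $60^\circ$ to both. The three rejection events associated with $\mathcal U_b$ are almost surely disjoint if $c_a\ge\sqrt{3a}/2$. Comparison with the uniform law on the disc gives
$$
\mathbb P\bigl(|\xi_1|\ge\sqrt{3a}/2\bigr)\ge e^{-a/2}\Bigl(\frac13-\frac{\sqrt3}{2\pi}\Bigr)>0.0576\,(1-p_a).
$$
This exceeds $0.05$ when $p_a\le0.1$. Lemma S.1(i) then gives $\bar e(a)\ge0.05+0.95\times0.15=0.1925$. Under the CRE, $\bar e(\infty)\le1-0.95^4<0.1855$.

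## C Proofs of the results for general rules

### C.1 Proof of Theorem 3

We use the slicing theorem in the following form (Klartag and Lehec, 2025, Theorem 1.2 and equations (5)–(6)). There is an absolute constant $L_0$ such that every centered log-concave density on $\mathbb R^d$ with identity covariance is at most $L_0^d$ at the origin. If the density is even, its maximum is at the origin.

A ball of radius $\epsilon\sqrt d$ has volume at most $(\epsilon\sqrt{2\pi e})^d$. With $\epsilon=(2L_0\sqrt{2\pi e})^{-1}$, such an even density therefore gives that ball probability at most $2^{-d}$.

Let $d=\lfloor\sqrt K\rfloor$. In Lemma S.1(ii), take a chain of $d$ steps that drops $d$ covariates at each step, so that $\dim\mathcal F_j=d$. Choose a $d\times K$ matrix $A_j$ with row space $\mathcal F_j$ and $\operatorname{cov}(A_j\xi)=I_d$. Linear images preserve evenness and log-concavity, so
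$$
\mathbb P\bigl(\|A_j\xi\|\le\epsilon\sqrt d\ \text{ for some }j\bigr)\le d\,2^{-d}.
$$

Draw $u_1,\ldots,u_d$ independently and uniformly from the unit sphere of $\mathbb R^d$, and set $f_j=A_j^\top u_j$. For each fixed $u_j$, the variable $f_j^\top\xi$ has mean zero and variance one. By Chebyshev's inequality, the test in direction $(0,f_j)$ rejects whenever $|f_j^\top\xi|\ge\alpha^{-1/2}$.

Fix $\xi$ with $\|A_j\xi\|>\epsilon\sqrt d$ for every $j$. The $d$ events $|f_j^\top\xi|\ge\alpha^{-1/2}$ are then independent. A coordinate of $\sqrt d\,u_j$ converges in law to $\mathcal N(0,1)$. Hence, for $d\ge d_0(\alpha)$, each event has probability at least $\kappa=\bar\Phi(\epsilon^{-1}\alpha^{-1/2})>0$.

By Fubini's theorem, some fixed choice of the $u_j$ satisfies
$$
1-\Gamma_w(\{f_1,\ldots,f_d\})\le d\,2^{-d}+(1-\kappa)^d.
$$
Lemma S.1(ii) gives the result for $d\ge d_0$. Enlarging $C$ covers the remaining values of $K$. ∎

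### C.2 Proof of Theorem 4

Lemma S.1(ii) with $m=1$ gives $\bar e(w)\ge\alpha+(1-\alpha)\alpha$ for every rule. For the upper bounds, we first prove a lemma.

**Lemma S.5.** *If $w$ is a nonincreasing function of $M$, then under $H_{0\mathrm N}$,*
$$
e^{\mathrm{coef}}(w)\le\mathbb P\bigl(|\varepsilon|/z+\rho/c_w\ge1\bigr).
$$

*Proof.* Both $\varepsilon$ and $\xi_1$ are symmetric and unimodal. Suppose that $|t|/z+\|x\|/c_w<1$. For any unit vector $\theta=(\theta_0,\theta_1)$,
$$
T:=|\theta_0t+\theta_1^\top x|<\max\{|\theta_0|z,\ \|\theta_1\|c_w\}.
$$
Anderson's inequality, applied to each summand of $\theta^\top W$ in turn, gives
$$
H_w\{\theta,(t,x)\}\ge\max\bigl\{\mathbb P(|\theta_0\varepsilon|\ge T),\ \mathbb P(\|\theta_1\|\,|\xi_1|\ge T)\bigr\}>\alpha.
$$
Thus $D_w(t,x)>\alpha$. The claim follows from Proposition 1 and $\lambda\le1$. ∎

Both proposed rules satisfy the assumption of Lemma S.5. We also use the following fact. Given $|\varepsilon|<z$, the variable $|\varepsilon|/z$ has a decreasing density on $[0,1]$, so it is stochastically smaller than a uniform variable. Consequently,
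$$
\mathbb P(|\varepsilon|/z\ge1-s)\le\alpha+s\quad(s\ge0),\qquad
\mathbb E\bigl\{-\log(1-|\varepsilon|/z)\,\big|\,|\varepsilon|<z\bigr\}\le1.\tag{C.1}
$$

**Proof of (i).** Put $d=\eta-\alpha$. Under the leaky rule, $\xi$ is standard Gaussian with probability $\eta$, and otherwise $\rho\le\sqrt a$. Therefore
$$
\alpha=\mathbb P(|\xi_1|\ge c_w)\ge2\eta\bar\Phi(c_w)\ge\eta(1-c_w),
$$
so that $1/c_w\le1+\alpha/d$. Lemma S.5 and (C.1) give
$$
e^{\mathrm{coef}}(w)\le\eta+(1-\eta)\bigl(\alpha+\sqrt a/c_w\bigr)\le2\alpha-\alpha^2+d+\sqrt a\,(1+\alpha/d).
$$
Substituting $d=\alpha^{1/2}a^{1/4}$ proves (i). Letting $a\to0$ gives the minimax value.

**Proof of (ii).** Under the harmonic rule, the density of $\log\rho$ at $\log r$ is proportional to $\min(r,\sqrt a)^Ke^{-r^2/2}$. This function is at most $a^{K/2}$ everywhere, and it is at least $a^{K/2}e^{-1/2}$ for $\sqrt a\le r\le1$. The density is therefore bounded by $\ell=2\sqrt e/\log(1/a)$. In particular,
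$$
\mathbb P(\rho\ge sr)\le\mathbb P(\rho\ge r)+\ell\log(1/s)\qquad(r>0,\ 0<s\le1).\tag{C.2}
$$
Moreover, $-\mathbb E\log|U_1|=\mathbb E\log\|G\|-\mathbb E\log|G_1|\le\frac12\log K+0.64$. Apply (C.2) given $U_1$, with $r=c_w/|U_1|$ and $s=|U_1|$, to obtain
$$
\mathbb P(\rho\ge c_w)\le\alpha+\ell\bigl(\tfrac12\log K+0.64\bigr).
$$
Apply it again given $\varepsilon$ with $|\varepsilon|<z$, taking $r=c_w$ and $s=1-|\varepsilon|/z$. Lemma S.5 and (C.1) then give
$$
e^{\mathrm{coef}}(w)\le\alpha+(1-\alpha)\bigl\{\alpha+\ell\bigl(\tfrac12\log K+1.64\bigr)\bigr\}.
$$
Since $2\sqrt e<3.3$, this proves (ii). ∎

### C.3 Proof of Theorem 5

Apply Lemma S.1(ii) with $m=2$, and let $\psi$ be the function in Lemma S.3 for the two resulting orthogonal lines. It is concave and nonlinear, with $\psi(0)=0$ and $\psi(1)=1$. Hence $\psi(y)>y$ on $(0,1)$.

Let $Q_j=S(c_{w_j}/\rho)$ under $w_j$. Then $\mathbb EQ_j=\alpha$ and
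$$
0\le(1-\alpha)\,\mathbb E\{\psi(Q_j)-Q_j\}\le\bar e(w_j)-(2\alpha-\alpha^2)\to0.
$$
Every subsequential limit law of $Q_j$ is therefore supported on $\{0,1\}$ and has mean $\alpha$. It follows that the $(1-\alpha+d)$th quantile of $Q_j$ tends to one, and the $(1-\alpha-d)$th quantile tends to zero.

Since $Q_j$ is a continuous nondecreasing function of $\rho$, these quantiles are $S(c_{w_j}/r_j^\pm)$, where $r_j^\pm=M_j(1-\alpha\pm d)^{1/2}$. Thus $c_{w_j}/r_j^+\to0$ and $\liminf_jc_{w_j}/r_j^-\ge1$. We conclude that $r_j^+/r_j^-\to\infty$. ∎
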